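# Limits of Optimal Protocols for Continual Learning: an Exact Optimum for Linear Students and a Replay Bound for erf Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns several tasks through shared weights tends to forget the earlier ones. Mori, Sarao Mannelli and Mignacco optimised the task selection and learning rate of a multi-headed teacher–student model by applying Pontryagin's principle to its high-dimensional training equations. That principle does not certify global optimality, so the best achievable loss remained unknown. We study the same equations, with Gaussian inputs and linearly independent teachers. First, for training from zero teacher–student overlap, we prove an explicit lower bound on the loss that holds for every protocol, activation and finite width. Second, we determine the exact optimum for a linear student with at least one hidden unit per task, standard random initialisation and no cap on the learning rate. For linear teachers it equals the general lower bound. It is approached by presenting the tasks in blocks, in any order, with arbitrarily little replay. Third, we show that erf networks with one hidden unit per task and a generic new readout do need replay. However well the old tasks were learned, reaching loss $\varepsilon$ on all tasks within time $\alpha_F$ requires replaying each old task for time at least $\log(1/\varepsilon)-O(\log(2+\alpha_F))$.

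## 1 Introduction

Sharing a representation lets a network transfer knowledge between tasks, but it also lets a new task overwrite an old one. The usual remedy is *replay*, in which old tasks are presented again. Lee et al. (2021, 2022) studied this tension in a teacher–student model, where online stochastic gradient descent (SGD) reduces in high dimension to a few ordinary differential equations (ODEs).

Mori et al. (2025) treated the choice of task and the learning rate as controls of these ODEs. Solving the Pontryagin conditions numerically for erf networks, they found structured replay schedules, and a further gain when both controls are optimised together. As they point out, these conditions are only necessary. It therefore remained open how much better a protocol could be, and how much replay is really required.

**Our contribution.** All our results concern the ODEs, for $T$ tasks with a positive definite similarity matrix $S$.

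- We bound the loss of every protocol started from zero teacher–student overlap (Theorem 1). The bound holds for any activation and finite width, and also for online learning rules other than SGD.
- We solve the joint control problem globally for linear students with $K\ge T$ hidden units, standard initialisation and uncapped learning rate (Theorem 2). With linear teachers, plain SGD approaches the general bound at every horizon. For two such tasks of similarity $\gamma\in[0,1)$, the optimal average loss at time $\alpha_F$ is
$$\tfrac12\sqrt{(1-\gamma^2)e^{-\alpha_F}+\gamma^2e^{-2\alpha_F}}.$$
Every ordering of the tasks approaches this value, with vanishing replay time.
- We prove that replay is unavoidable in the erf model with $K=T\ge2$ and a generic new readout (Theorem 3). Whatever the first layer already stores, the largest final loss is at least $e^{-\alpha_{\min}}$ divided by a polynomial in the horizon. Here $\alpha_{\min}$ is the time given to the least presented task.

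**Further related works.** Variational optimisation of online learning goes back to Saad and Rattray (1997) and Rattray and Saad (1997). Mignacco and Mori (2025) extended the control approach to curricula, dropout and denoising, using numerical solvers. Bordelon and Mori (2026) derived optimal schedules and scaling exponents for a single-task random feature model.

The closest precedent for Theorem 1 is the optimal online perceptron of Kinouchi and Caticha (1992, 1995); see also Opper (1996). Completing the square to find the best update is their idea, and the single-task curve $e^{-\alpha}$ is classical. We add the solution for correlated tasks under arbitrary task selection, and its attainment by unmodified SGD. The resulting matrix optimisation also describes Berger–Tung coding of Gaussian sources. Our two-task formula is equivalent to the symmetric sum-rate formula of Wagner et al. (2008).

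For linear continual learning, Zhao et al. (2024) and Levinstein et al. (2025) obtain optimal rates by tuning a regulariser, and Li and Hiratani (2025) optimise the task order for a fixed learner. Mirzadeh et al. (2020) observed that a large learning rate, reduced from task to task, lessens forgetting. Our construction also echoes the catapult phase (Lewkowycz et al., 2020) and the frozen columns of progressive networks (Rusu et al., 2016). Here the freezing is produced by the learning rate alone. To our knowledge, neither the exact value of the joint control problem nor the replay bound was previously known.

## 2 Model-based theoretical framework

Inputs $x\in\mathbb R^N$ are standard Gaussian. The student and teacher fields are $\lambda_k=w_k\cdot x/\sqrt N$ for $k\le K$, and $\lambda_{*t}=w_*^{(t)}\cdot x/\sqrt N$ for $t\le T$. They are jointly Gaussian, with overlaps
$$Q=\mathbb E[\lambda\lambda^\top],\qquad M=\mathbb E[\lambda\lambda_*^\top],\qquad S=\mathbb E[\lambda_*\lambda_*^\top].$$
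We assume $S\succ0$ and $S_{tt}=1$. Task $t$ has a square-integrable label $y_t=g_*(\lambda_{*t})$ and its own readout $v^{(t)}\in\mathbb R^K$. Its error and loss are
$$\Delta_t=\sum_kv_k^{(t)}g(\lambda_k)-y_t,\qquad \varepsilon_t=\tfrac12\mathbb E[\Delta_t^2].$$

**Training dynamics.** An SGD step on task $t$ adds $f_kx/\sqrt N$ to $w_k$, where $f_k=-\eta\Delta_tv_k^{(t)}g'(\lambda_k)$. The current readout is trained at rate $\eta/N$, and the others stay fixed. With time $\alpha$ equal to the number of steps divided by $N$, the equations for $N\to\infty$ are (Saad and Solla, 1995; Lee et al., 2021)
$$\dot M=\mathbb E[f\lambda_*^\top],\qquad \dot Q=\mathbb E[f\lambda^\top+\lambda f^\top+ff^\top],\qquad \dot v^{(t)}=-\eta\,\mathbb E[\Delta_tg(\lambda)].\tag{1}$$
Solutions are absolutely continuous and satisfy Eq. 1 almost everywhere, with $f$ square-integrable.

**Protocols.** A *protocol* consists of a measurable task selection $t_c(\alpha)\in\{1,\dots,T\}$ and a bounded measurable learning rate $\eta(\alpha)\ge0$ on $[0,\alpha_F]$. As in the joint problem of Mori et al. (2025), no common upper bound is imposed on $\eta$. The objective is
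$$h=\sum_tc_t\,\varepsilon_t(\alpha_F),\qquad c_t>0,\quad\sum_tc_t=1.$$
The *standard initialisation* has $Q=\sigma^2I$ with $\sigma>0$, $M=0$, and linearly independent readouts. For $K\ge T$, independent Gaussian weights give this state almost surely as $N\to\infty$.

**The cost of precision.** For a diagonal matrix $D\succeq0$ and a number $s\ge0$, define
$$C_D=(S^{-1}+D)^{-1},\qquad \mathcal A_s(D)=\log\det(I+SD)+s\operatorname{tr}D,$$
$$\mathcal E_s(\alpha)=\min\Big\{\sum_tc_t[C_D]_{tt}\;:\;\mathcal A_s(D)\le\alpha\Big\}.\tag{2}$$
The matrix $C_D$ is the covariance left in $\lambda_*$ after each coordinate $t$ is observed with independent Gaussian noise of precision $D_{tt}$. We will see that $\mathcal A_s(D)$ is the training time that this knowledge costs. The minimum exists because $\det(I+SD)\ge1+\operatorname{tr}D$.

## 3 Results and applications

### 3.1 A lower bound for every protocol

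**Theorem 1.** *Let $K$ and $g$ be arbitrary, and let $Q(0)\succ0$ and $M(0)=0$. For every protocol and every solution of Eq. 1, there is a diagonal $D\succeq0$ with $\mathcal A_0(D)\le\alpha_F$ such that*
$$\varepsilon_t(\alpha_F)\ge\tfrac12\operatorname{Var}(y_t)\,[C_D]_{tt}\qquad\text{for all }t.$$
*In particular, $h\ge\frac12\operatorname{Var}(y_1)\,\mathcal E_0(\alpha_F)$. The same holds if $f$ is any time-dependent square-integrable function of $\lambda$ and the current teacher field, and the readouts are chosen arbitrarily.*

The proof is in Appendix A. It shows that a label for task $t$ can at best raise the $(t,t)$ entry of the precision matrix of the teachers given the student.

### 3.2 The global optimum for linear students

Let $g(z)=z$. The problem is still non-convex, since both layers are trained. For a standard Gaussian $z$, put
$$b=\mathbb E[zg_*(z)],\qquad s=\mathbb E[g_*(z)^2]/b^2-1,$$
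and assume $b\neq0$. Linear teachers have $b=1$ and $s=0$. Teachers with $g_*(z)=\operatorname{erf}(z/\sqrt2)$ have $b^2=1/\pi$ and $s=\pi/3-1$.

Number the tasks in any order. Given $D=\operatorname{diag}(d_1,\dots,d_T)$, let $D^{<t}$ retain only $d_1,\dots,d_{t-1}$, and set
$$\kappa_t=[C_{D^{<t}}]_{tt},\qquad \ell_t=\log(1+\kappa_td_t)+sd_t.$$
By the matrix determinant lemma, $\sum_t\ell_t=\mathcal A_s(D)$ for every order.

**Theorem 2.** *Let $g(z)=z$, $b\ne0$ and $K\ge T$, with standard initialisation.*

*(i) Fix $d_1,\dots,d_T>0$ and $\delta>0$. There is a protocol that presents each task $t$ in turn, in one block of length at most $\ell_t+\delta$, then replays for total time at most $\delta$, and ends with*
$$\varepsilon_t\le\tfrac12b^2\big([C_D]_{tt}+s\big)+\delta\qquad\text{for all }t.$$

*(ii) For every $\alpha_F>0$,*
$$\inf_{\text{protocols}}h=\tfrac12b^2\big(\mathcal E_s(\alpha_F)+s\big),\tag{3}$$
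*and no protocol attains the infimum.*

The proof is in Appendix B. For linear teachers, Eq. 3 coincides with Theorem 1. In that case no change of width, student activation or learning rule covered by Theorem 1 improves on scheduled SGD.

**Interpretation of the protocol.** Each block opens with a brief burst of very large learning rate. The resulting SGD noise inflates one direction of the hidden layer. The readout then shrinks until it equals the regression coefficient of the label on that direction. From this point, an explicit learning rate achieves equality in the differential inequality behind the lower bound.

The next block works at a much smaller scale and barely moves the inflated direction. Its readout nevertheless adapts to that direction almost instantly, so the new task inherits everything already learned. The short final replay adjusts the old readouts to the newer features.

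**The impact of task similarity.** For the similarity structure of Mori et al. (2025), Eq. 2 can be solved explicitly.

**Corollary 1.** *Let $c_t=1/T$ and $S_{tt'}=\gamma\in[0,1)$ for $t\ne t'$. Then $\mathcal E_0$ is given parametrically, for $p\in[0,1)$, by*
$$\alpha=-T\log(1-p)+\log\Big(1+\frac{\gamma Tp}{1-\gamma}\Big),\qquad \mathcal E_0=(1-\gamma)(1-p)+\frac{\gamma(1-p)^2}{1+\gamma Tp/(1-\gamma)}.$$
*For $T=2$, this is $\mathcal E_0(\alpha)=\sqrt{(1-\gamma^2)e^{-\alpha}+\gamma^2e^{-2\alpha}}$.*

Thus the optimal loss for two linear tasks decreases monotonically with similarity. For erf teachers, Theorem 1 gives $h\ge\mathcal E_0/6$. For example, with two tasks learned from scratch, $\gamma=0.3$ and $\alpha_F=10$, no protocol at any width reaches average loss $10^{-3}$.

### 3.3 The necessity of replay for erf students

Suppose that $T-1$ tasks have been learned and task $T$ arrives with time budget $\alpha_F$. For linear teachers, apply Theorem 2 with $d_1,\dots,d_{T-1}$ large and $\ell_T$ just below $\alpha_F$. With suitable earlier blocks, the old losses and the replay time are arbitrarily small. The new loss approaches $\frac12\kappa_Te^{-\alpha_F}$.

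No earlier training can prepare an erf network with $K=T$ in this way.

**Theorem 3.** *Let $g(z)=g_*(z)=\operatorname{erf}(z/\sqrt2)$ and $K=T\ge2$. Let $v^\circ\in\mathbb R^T$ have nonzero entries with distinct absolute values. There is a constant $A$, depending only on $S$ and $v^\circ$, with the following property. Start from any state with $v^{(T)}=v^\circ$, and run any protocol that presents each task $t$ for total time $\alpha_t$, where $\sum_t\alpha_t=\alpha_F$. Then*
$$\max_t\varepsilon_t(\alpha_F)\;\ge\;(2+\alpha_F)^{-A}\exp\big(-\min_t\alpha_t\big).\tag{4}$$

A Gaussian initial readout satisfies the assumption almost surely. The initial first layer is unrestricted, and may even contain every teacher exactly.

Without replay, the largest loss can therefore decay at most polynomially. With replay, its exponential rate is at most $1/T$, whereas the prepared linear student achieves rate $1$.

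The proof is in Appendix C. The new readout must move, and while it does, the nonlinearity spreads SGD noise over every direction of the hidden layer. Inflating the weights cannot prevent this, because they must return to the teachers' norm and can shrink only slowly. At some moment, every teacher is therefore stored with only polynomial precision.

## 4 Discussion

**Conclusion.** The expression in Eq. 2 limits every protocol started from zero overlap. For linear students with $K\ge T$ and standard initialisation, it gives the exact value of the joint control problem. Elaborate task orderings then offer no advantage, because the learning rate alone can protect old features. For erf networks with $K=T$ and a generic new readout, exponential accuracy requires sustained replay of every old task.

**Limitations and Perspectives.** Our theorems describe the limit $N\to\infty$ at fixed $K$, and do not constrain methods that store samples. Theorem 2 uses very large learning rates and the exact isotropy of $Q(0)$. We give no finite-$N$ guarantee, and we expect the required dimension to grow quickly as $\delta\to0$. We have not determined the optimum under a fixed cap on $\eta$, or the exact optimum for erf students. The best constant in the exponent of Eq. 4, and the extension of Theorem 3 to $K>T$, remain open.

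## A Details on the lower bound

### A.1 Dynamics of the precision matrix

Define the residual fields and their covariances by
$$\xi=\lambda-MS^{-1}\lambda_*,\qquad R=Q-MS^{-1}M^\top,$$
$$r=\lambda_*-M^\top Q^{-1}\lambda,\qquad C=S-M^\top Q^{-1}M.$$
Eq. 1 gives
$$\dot R+R=\mathbb E[(f+\xi)(f+\xi)^\top]\succeq0.\tag{5}$$
Once $R$ is positive definite, it therefore stays so. Then $Q\succ0$, $C\succ0$, and
$$P:=C^{-1}=S^{-1}+S^{-1}M^\top R^{-1}MS^{-1}.\tag{6}$$
We write $e_t$ for the coordinate vectors.

**Lemma 1.** *While $R\succ0$ and task $t$ is presented,*
$$\dot P\preceq\frac{e_te_t^\top}{C_{tt}+s}.$$
*This holds with $s=0$ for every rule in Theorem 1, and with the $s$ of Sec. 3.2 for SGD on a linear student.*

*Proof.* Put $\phi=M^\top Q^{-1}f$. Differentiating $C$ gives $\dot C=\mathbb E[\phi\phi^\top-\phi r^\top-r\phi^\top]$. Let $\hat r$ be the componentwise $L^2$ projection of $r$ onto a closed subspace containing the components of $f$. Then
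$$\dot C=\mathbb E[(\phi-\hat r)(\phi-\hat r)^\top]-\mathbb E[\hat r\hat r^\top].\tag{7}$$

In general, take the subspace of functions of $(\lambda,\lambda_{*t})$. Since $r$ is Gaussian and independent of $\lambda$, we get $\hat r=Ce_t\,r_t/C_{tt}$.

For a linear student, write $y_t=b(\lambda_{*t}+\zeta)$. The variable $\zeta$ is orthogonal to every field, and $\mathbb E\zeta^2=s$. Projecting onto the linear span of $\lambda$ and $y_t$ gives $\hat r=Ce_t(r_t+\zeta)/(C_{tt}+s)$.

In both cases $\mathbb E[\hat r\hat r^\top]=Ce_te_t^\top C/(C_{tt}+s)$. The claim follows from $\dot P=-P\dot CP$. ∎

### A.2 Proof of Theorem 1

Define a diagonal matrix by
$$D_{tt}(\alpha)=\int_0^\alpha\frac{\mathbf 1\{t_c=t\}}{C_{tt}+s}\,d\alpha'.$$
Since $P(0)=S^{-1}$, Lemma 1 gives $P\preceq S^{-1}+D$, and hence $C\succeq C_D$. While task $t$ is presented,
$$\frac{d}{d\alpha}\mathcal A_s(D)=\frac{[C_D]_{tt}+s}{C_{tt}+s}\le1.$$
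Thus at the final time
$$C\succeq C_D,\qquad\mathcal A_s(D)\le\alpha_F.\tag{8}$$

Let $a_n$ be the coefficients of $g_*$ in the orthonormal Hermite basis. Every prediction is a function of $\lambda$, so
$$2\varepsilon_t\ge\mathbb E\operatorname{Var}(y_t\mid\lambda)=\sum_{n\ge1}a_n^2\big(1-(1-C_{tt})^n\big)\ge\operatorname{Var}(y_t)\,C_{tt}.\tag{9}$$
Eqs. 8 and 9 with $s=0$ prove the theorem. ∎

### A.3 Proof of Corollary 1

Put $p_t=(1-\gamma)d_t/(1+(1-\gamma)d_t)$ and $Z=1+\gamma\sum_tp_t/(1-\gamma)$. The rank-one formulae for determinants and inverses give
$$\mathcal A_0(D)=-\sum_t\log(1-p_t)+\log Z,\qquad[C_D]_{tt}=(1-\gamma)(1-p_t)+\frac{\gamma(1-p_t)^2}{Z}.$$
At fixed $\sum_tp_t$, both $\mathcal A_0$ and $\operatorname{tr}C_D$ are symmetric and convex, so equal $p_t$ minimise both. Raising the common value increases the cost and lowers the trace. This gives the parametric form.

For $T=2$, we have $\det C_D=(1-\gamma^2)e^{-\alpha}$. The off-diagonal entry of $C_D^{-1}$ is $-\gamma/(1-\gamma^2)$, so that of $C_D$ is $\gamma e^{-\alpha}$. The two diagonal entries are equal, and the formula follows. ∎

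## B Construction of the protocol for linear students

### B.1 Preliminary estimates

Substituting $\lambda=\sqrt{|b|}\,\tilde\lambda$, $v=\operatorname{sign}(b)\sqrt{|b|}\,\tilde v$ and $\eta=\tilde\eta/|b|$ reduces the problem to $b=1$. Regard the fields as vectors in $L^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For the current task $t$ and its readout $v$, put
$$Y=v\cdot\lambda-\lambda_{*t},\qquad L=\|Y\|^2+s=2\varepsilon_t.$$
Eq. 1 becomes
$$\dot v=-\eta\langle Y,\lambda\rangle,\qquad\dot M=-\eta v\langle Y,\lambda_*\rangle^\top,\qquad\dot Q=v\dot v^\top+\dot vv^\top+\eta^2Lvv^\top.\tag{10}$$
This system is polynomial and equivariant under rotations of $\mathbb R^K$. From now on we allow any $S\succ0$ in it, keeping $s$ fixed.

The equations for $M$ and $Q$ are the covariance equations of
$$d\lambda=-\eta vY\,d\alpha+\eta\sqrt L\,v\,dB,\tag{11}$$
where $B$ is a scalar Brownian motion independent of the initial fields. This representation lets us compare fields at different times.

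For fixed $p\in\mathbb R^K$, let $Y_p$ and $L_p$ denote $Y$ and $L$ with $v$ replaced by $p$. Then
$$\frac d{d\alpha}|v-p|^2=-2\eta\langle Y,Y-Y_p\rangle\le-\eta(L-L_p).\tag{12}$$
Taking $p=0$ and using Eq. 11 gives, within a block,
$$|v|^2+\int\eta L\le|v(0)|^2+(S_{tt}+s)\int\eta,$$
$$\|\lambda-\lambda(0)\|\le\sup|v|\,\Big[\Big(\int\eta\Big)^{1/2}+(\sup\eta)^{1/2}\Big]\Big(\int\eta L\Big)^{1/2}.\tag{13}$$
These bounds exclude blow-up. They also do not depend on the initial size of $Q$.

### B.2 Learning one task without loss of information

**Lemma 2.** *Let $K=1$, $Q(0)=\sigma^2$, $M(0)=0$ and $v^{(1)}(0)=v_0>0$. Put $\kappa=S_{11}$, and fix $d,\delta>0$. There is a sequence of protocols on task 1, each of length at most $\log(1+\kappa d)+sd+\delta$, whose final states satisfy*
$$Q\to\infty,\qquad v^{(1)}\to0,\qquad \frac{M^\top}{\sqrt Q}=\sqrt{\frac d{1+\kappa d}}\;Se_1.$$

*Proof.* Let $m=M_{11}$. Eq. 10 preserves the relation $M^\top=(m/\kappa)Se_1$. Put $x=Qv-m$ and $\rho=\kappa-mv$, so that $L=xv+\rho+s$. Then
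$$\dot v=-\eta x,\qquad\dot m=\eta v\rho,\qquad\dot Q=-2\eta vx+\eta^2Lv^2,$$
$$\dot x=-\eta(Q+2v^2-\eta v^4)\,x-\eta v\big[\rho-\eta v^2(\rho+s)\big].\tag{14}$$

*Step 1: inflation.* Use $\eta=n$ for time $u/n^2$. In the rescaled time $n^2\alpha\in[0,u]$, the solution converges uniformly as $n\to\infty$ to
$$v=v_0,\qquad m=0,\qquad Q'=(Qv_0^2+\kappa+s)v_0^2.$$
Choose $u$ large and then $n$ large. Within time $\delta/2$ we reach a state with $Q=H$ arbitrarily large, $v\in[v_0/2,2v_0]$ and $0\le m\le\kappa/(8v_0)$. In particular, $x>0$.

*Step 2: matching the readout.* Restart the clock and use $\eta=1$. We claim that, for large $H$, $x$ vanishes by time $\theta=\min\{\delta/2,\,1/(16v_0^2)\}$. Below, $A$ denotes constants independent of $H$.

By Eq. 13, $H/2\le Q\le2H$ on $[0,\theta]$. Until $x$ vanishes, $v$ decreases and exceeds $m/Q$. As long as $v,\rho>0$, the overlap $m$ increases and
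$$m\le\frac{\kappa}{8v_0}+2v_0\kappa\theta\le\frac{\kappa}{4v_0}.$$
Hence $v>0$ and $\kappa/2\le\rho\le\kappa$ persist. From $\dot v=-Qv+m$ we obtain
$$\tfrac12v_0e^{-2H\alpha}\le v\le2v_0e^{-H\alpha/2}+A/H.$$

Suppose that $x>0$ on all of $[0,\theta]$. The lower bound on $v$ gives $m(\theta/2)\ge1/(AH)$. On $[\theta/2,\theta]$ we therefore have $1/(AH^2)\le v\le A/H$ and $x\le A$. There, Eq. 14 yields $\dot x\le-Hx/2-1/(AH^2)$. Thus
$$x(\theta)\le Ae^{-H\theta/4}-\frac1{AH^3}<0$$
for large $H$, a contradiction.

Stop at the first zero of $x$. At that moment $0<v=m/Q\le A/H$ and $\kappa-A/H\le\rho\le\kappa$.

*Step 3: learning.* Use
$$\eta=\frac{\rho}{(\rho+s)v^2}.$$
By Eq. 14, $x$ stays zero. Hence $v$ is constant and $\dot\rho=-\rho^2/(\rho+s)$. For large $H$, $\rho$ starts above $\kappa/(1+\kappa d)$, and we stop when it reaches this value. This takes time at most
$$\int_{\kappa/(1+\kappa d)}^{\kappa}\frac{\rho+s}{\rho^2}\,d\rho=\log(1+\kappa d)+sd.$$
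At the end, $m>0$ and $m^2/Q=\kappa-\rho=\kappa^2d/(1+\kappa d)$. Finally, $Q=(\kappa-\rho)/v^2\to\infty$ as $H\to\infty$. ∎

### B.3 An inflated unit acts as a frozen feature

Split the fields as $\lambda=(\lambda_0,\lambda')$ and the readouts as $v=(a,u)$, according to $\mathbb R^K=\mathbb R\oplus\mathbb R^{K-1}$. Call a block *gentle* if $\eta$ is continuous on it, zero at its start and positive afterwards.

**Lemma 3.** *Consider initial states with $\lambda_0=\sqrt H z$, where $\|z\|=1$ and $\langle z,\lambda_*\rangle$ is independent of $H$. Suppose that $\lambda'$ has covariance $\sigma^2I$ and is orthogonal to $z$ and $\lambda_*$. Let $\Pi$ be the projection orthogonal to $z$. Fix a sequence of gentle blocks on distinct tasks, whose initial readouts are independent of $H$.*

*As $H\to\infty$, the components $u$ of these readouts and the overlaps of $(\Pi\lambda',\Pi\lambda_*)$ converge to the solution of Eq. 10 with $K-1$ units and teachers $\Pi\lambda_*$. The final components $a$ of these readouts tend to zero.*

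*Proof.* Put $n=(n_0,n')=\langle\lambda,z\rangle$. By Eq. 13, the trained readouts, $\int\eta L$, $\|\Pi\lambda\|$ and $n'$ are bounded uniformly in $H$, and $n_0=\sqrt H+O(1)$.

Within a block, let $\beta=\langle Y,z\rangle=v\cdot n-\langle\lambda_{*t},z\rangle$. Eqs. 10 and 11 give
$$\dot\beta=-\eta\big(|n|^2+|v|^2\big)\beta-\eta\,n\cdot\langle\Pi Y,\Pi\lambda\rangle.$$
Let $\tau$ be the integral of $\eta$ since the start of the block. Then
$$|\beta|\le A\sqrt He^{-H\tau/2}+A/\sqrt H,\qquad|a|\le A(|\beta|+1)/\sqrt H.$$
Hence $\int\eta(|a|+|\beta|)\to0$, and $a\to0$ at the end of the block.

We also have $\int\eta^2\beta^2\to0$. Indeed, $\beta\to0$ uniformly outside any initial interval of the block. Since $\beta^2\le L$, that interval contributes at most $\int\eta L$ times the supremum of $\eta$ on it. This supremum can be made arbitrarily small because the block is gentle.

Now set $Y'=u\cdot\Pi\lambda'-\Pi\lambda_{*t}$. Then $\Pi Y=Y'+a\Pi\lambda_0$ and $L=\|Y'\|^2+s+\beta^2+O(|a|)$. Moreover,
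$$\dot u=-\eta\langle\Pi Y,\Pi\lambda'\rangle-\eta\beta n',\qquad d\,\Pi\lambda'=-\eta u\,\Pi Y\,d\alpha+\eta\sqrt L\,u\,dB.$$
The projected variables are therefore bounded and satisfy Eq. 10 up to errors $O(\eta|a|+\eta|\beta|+\eta^2\beta^2)$. The integrals of these errors tend to zero, and Grönwall's inequality completes the proof. ∎

### B.4 Learning the tasks in sequence

**Lemma 4.** *Let $Q(0)=\sigma^2I$ and $M(0)=0$. Suppose that tasks $1,\dots,j$ have linearly independent readouts, and that $d_t>0$ exactly for $t\le j$. For every $\delta>0$, there are successive blocks on these tasks, of lengths at most $\ell_t+\delta$, after which:*

- *$|v^{(t)}|<\delta$ for every $t\le j$;*
- *for every $t\le T$, some $p^{(t)}\in\mathbb R^K$ satisfies $|p^{(t)}|<\delta$ and $\|p^{(t)}\cdot\lambda-\lambda_{*t}\|^2<[C_D]_{tt}+\delta$.*

*Proof.* We use induction on $j$, for all $S\succ0$, all $K\ge j$ and all numberings of the tasks. For $j=0$, take $p^{(t)}=0$.

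For $j\ge1$, rotate the hidden layer so that $v^{(1)}=(v_0,0)$ with $v_0>0$. Training task 1 leaves $\lambda'$ unchanged and keeps $u^{(1)}=0$, because $\langle Y,\lambda'\rangle=0$. Lemma 2 therefore produces the initial states required by Lemma 3, with $H\to\infty$ and $v^{(1)}\to0$. The projected teachers have covariance
$$S'=S-\frac{d_1}{1+\kappa_1d_1}Se_1e_1^\top S=(S^{-1}+d_1e_1e_1^\top)^{-1}.$$

The vectors $u^{(2)},\dots,u^{(j)}$ are linearly independent. Apply the induction hypothesis to these tasks, with $K-1$ units, covariance $S'$ and precisions $d_2,\dots,d_j$. The matrix $C_D$ and the lengths $\ell_2,\dots,\ell_j$ are unchanged.

We may take the resulting blocks to be gentle. Indeed, a bounded $L^2$ approximation of $\eta$ changes the final state arbitrarily little, and the conclusions on that state are strict inequalities. Fix these blocks and their comparison vectors $p'$, and run the blocks after the first one.

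By Lemma 3, the readout bounds hold for large $H$. For task $t$, extend $p'$ by the first coordinate
$$\frac{\langle\lambda_{*t},z\rangle-p'\cdot n'}{n_0}=O(H^{-1/2}).$$
The resulting error is orthogonal to $z$, and differs from $p'\cdot\Pi\lambda'-\Pi\lambda_{*t}$ by $O(H^{-1/2})$. The remaining bounds thus also hold for large $H$. ∎

### B.5 Proof of Theorem 2

*Part (i).* Apply Lemma 4 with $j=T$ and $\delta\le1$. Then replay each task once, with $\eta=1$, for time at most $\delta$. Implied constants below depend only on $S$ and $s$.

By Eq. 13, the readouts stay $O(\sqrt\delta)$ and the fields move by $O(\delta)$ in total. So $L_{p^{(t)}}\le[C_D]_{tt}+s+O(\delta)$ throughout. If task $t$ were replayed for the full time $\delta$, Eq. 12 would give
$$\int_0^\delta\big(L-L_{p^{(t)}}\big)\,d\alpha\le4\delta^2.$$
There is therefore a moment at which $L\le L_{p^{(t)}}+4\delta$, and we stop that replay there. Later replays leave $v^{(t)}$ fixed and change its loss by $O(\delta)$. Reducing $\delta$ by a constant factor proves (i).

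*Part (ii).* For a linear student, $2\varepsilon_t\ge b^2(C_{tt}+s)$. Together with Eq. 8, this gives the lower bound in Eq. 3. For the upper bound, approximate a minimiser of Eq. 2 by a matrix $D$ with positive diagonal and $\mathcal A_s(D)<\alpha_F$. Apply (i), and set $\eta=0$ for any remaining time.

Finally, fix any protocol. As $\alpha\to0$, we have $M\to0$ while $\eta$ stays bounded, so $\phi\to0$ in Eq. 7. Meanwhile, $\mathbb E|\hat r|^2$ stays bounded away from zero. Integrating Lemma 1 therefore loses a nonzero positive semidefinite matrix. Hence $C-C_D$ in Eq. 8 is nonzero and has a positive diagonal entry. Since all $c_t>0$, the lower bound is strict. ∎

## C Replay bound for erf students

Throughout this appendix, $g(z)=g_*(z)=\operatorname{erf}(z/\sqrt2)$ and $K=T\ge2$. At any given time, we realise the fields as linear forms of a standard Gaussian vector $X\in\mathbb R^{2T}$. The teacher forms are fixed, and we write $\lambda_k=w_k\cdot X$.

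### C.1 Small loss forces specialisation

**Lemma 5.** *For every $\theta>0$ there is $\varepsilon_0>0$, depending only on $S$ and $\theta$, with the following property. If all $\varepsilon_t\le\varepsilon_0$, then all $Q_{kk}\le2$, and the readout matrix is entrywise within $\theta$ of a signed permutation matrix.*

*Proof.* Take a sequence of states whose losses tend to zero. We pass to subsequences freely.

The labels are linearly independent in $L^2$. Eventually, so are the $T$ predictions, which then span the same space as the $T$ features $g(\lambda_k)$. The Gram matrix of the predictions converges to that of the labels. Hence every $L^2$ limit of linear combinations of features has the form $\sum_ta_tg(\lambda_{*t})$.

Suppose that $|w_k|\to q\in[0,\infty]$ and $w_k/|w_k|\to w$. The normalised feature converges to a nonzero multiple of $w\cdot X$, $g(qw\cdot X)$ or $\operatorname{sign}(w\cdot X)$, according to the value of $q$. The limit must be bounded and continuous, so $0<q<\infty$.

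Use linear coordinates on $\mathbb R^{2T}$ that begin with $\lambda_{*1},\dots,\lambda_{*T}$. The limit depends only on these first coordinates, and its mixed second derivatives vanish. Thus $w\cdot X=\pm\lambda_{*t}$ for some $t$. Then $g(qz)$ is proportional to $g(z)$, which forces $q=1$.

Suppose that, after changing signs, two units $k$ and $l$ converge to the same teacher $t$. Then
$$\frac{g(\lambda_k)-g(\lambda_l)}{|w_k-w_l|}\to g'(\lambda_{*t})\,u\cdot X$$
for some unit vector $u$. This nonzero function tends to zero as $\lambda_{*t}\to\pm\infty$ with the other coordinates fixed. No nonzero combination of labels does so, which is a contradiction.

The units therefore converge, up to sign, to distinct teachers. Linear independence then forces the readouts to converge to the corresponding signed permutation. ∎

### C.2 Sums of error functions

**Lemma 6.** *For each $n$ there is a constant $A$ such that every $\psi(z)=\sum_{j\le n}a_jg(b_jz)$ with real $a_j,b_j$ satisfies*
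$$\psi(z)^2\le A\,(z/\rho)^{4n}\,\frac1\rho\int_{\rho/2}^\rho\psi^2\qquad\text{for all }z\ge\rho>0.$$

*Proof.* Rescale to $\rho=1$, assume $\psi\not\equiv0$, and put $m^2=\int_{1/2}^1\psi^2$. We have $\psi'(z)=F(z^2)$, where $F$ is a linear combination of the exponentials $e^{-b_j^2u/2}$. By Rolle's theorem, $F$ has at most $n-1$ zeros. Since $\psi(0)=0$, the function $\psi$ also has at most $n-1$ positive zeros.

Divide $[1/2,1]$ into $2n$ equal intervals. In the interior of one of them, neither $\psi$ nor $\psi'$ vanishes, so $|\psi|$ is monotone there. On the half $I$ where $|\psi|$ is smaller,
$$\int_I|\psi'|\le\sup_I|\psi|\le Am.$$
Write $\{z^2:z\in I\}=[u_0,u_0+n\omega]$, where $\omega\ge1/(8n^2)$. The integral of $|F|$ over this interval is at most $Am$.

The sequence $i\mapsto F(u+i\omega)$ satisfies a linear recurrence of order $n$, with characteristic roots $e^{-b_j^2\omega/2}\in(0,1]$. Solving it one first-order factor at a time gives
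$$|F(u+i\omega)|\le A(1+i)^{n-1}\sum_{l=0}^{n-1}|F(u+l\omega)|.$$
Integrate over $u\in[u_0,u_0+\omega]$ and sum over $0\le i\le z^2/\omega$. This yields $\int_{u_0}^{z^2}|F|\le Az^{2n}m$. Since $|\psi(\sqrt{u_0})|\le Am$, we obtain $|\psi(z)|\le Az^{2n}m$. ∎

**Lemma 7.** *There is a constant $A$, depending only on $T$, such that for every state, task and learning rate:*

*(a) $\dot Q_{kk}\ge-A$;*

*(b) $\mathbb E[\Delta_t^2]\le A\rho^{-A}\,\mathbb E[\Delta_t^2\mathbf 1\{|X|\le\rho\}]$ for $0<\rho\le1$.*

*Proof.* (a) Put $\chi=\Delta_tg'(\lambda_k)$. If $\chi=0$, then $\dot Q_{kk}=0$. Otherwise, minimising over the real number $\eta v_k^{(t)}$ in Eq. 1 gives
$$\dot Q_{kk}\ge-\frac{\mathbb E[\chi\lambda_k]^2}{\mathbb E[\chi^2]}.$$
For $Q_{kk}\le1$, this is at least $-1$ by Cauchy–Schwarz.

For $Q_{kk}\ge1$, let $\psi(z)=\mathbb E[\Delta_t\mid\lambda_k=z]$. Gaussian smoothing maps an error function to a rescaled error function, so Lemma 6 applies to $\psi$ with $n=T+1$. Put $m^2=\int_0^1\psi^2$. Lemma 6 and the Gaussian decay of $g'$ give
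$$|\mathbb E[\chi\lambda_k]|\le AQ_{kk}^{-1/2}m.$$
Jensen's inequality gives
$$\mathbb E[\chi^2]\ge\mathbb E[\psi(\lambda_k)^2g'(\lambda_k)^2]\ge A^{-1}Q_{kk}^{-1/2}m^2.$$
These two estimates prove (a).

(b) Apply Lemma 6 to $\Delta_t$ along each ray from the origin, and integrate in polar coordinates. ∎

### C.3 The noise has full rank

Choose a closed ball $U$ of radius $r_0>0$ around $v^\circ$, small enough that $|v_k|\ge r_0$ and $|v_k\pm v_l|\ge r_0$ for all $v\in U$ and $k\ne l$. Let $\mathcal K_q$ be the compact set of configurations $(w_1,\dots,w_T,v^{(T)})$ such that
$$v^{(T)}\in U,\qquad1/q\le|w_k|^2\le q,\qquad|w_k\pm w_l|^2\ge1/q\quad(k\neq l).$$
For a unit vector $n\in\mathbb R^T$, define
$$\chi_n=\Delta_T\sum_kn_kv_k^{(T)}g'(\lambda_k),\qquad G=\mathbb E[\chi_n^2]-\big|\mathbb E[\chi_nX]\big|^2.$$
Thus $G$ is the squared $L^2$ distance from $\chi_n$ to the linear functions of $X$.

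**Lemma 8.** *There is a constant $A$, depending only on $S$ and $U$, such that $G\ge q^{-A}$ on $\mathcal K_q$ for all unit vectors $n$ and all sufficiently large $q$.*

*Proof.* We first show that $G>0$. If $G=0$, then $\chi_n$ is both linear and bounded, so it vanishes. By analyticity, one of its two factors vanishes identically.

Restrict to a generic line $X=zu$, on which the numbers $(w_k\cdot u)^2$ are distinct and nonzero. Gaussians of distinct widths are linearly independent, so the second factor is nonzero. The derivative of $\Delta_T$ along the line contains $T\ge2$ student Gaussians of distinct widths, with nonzero coefficients. The single teacher term cannot cancel them all. Hence $G>0$, and by compactness its minimum $\Phi(q)$ over $\mathcal K_q$ and $n$ is positive.

The function $G$ is a polynomial in $v^{(T)}$, $n$ and Gaussian integrals of the types $\mathbb E[g\,g'X_i]$ and $\mathbb E[g\,g\,g'g']$. These integrals have closed forms built from algebraic operations, square roots and the arcsine (Saad and Solla, 1995; see $I_3$ and $I_4$ in Appendix A of Mori et al., 2025). Therefore $G$ and $\Phi$ are definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

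By van den Dries (1986), every real function on a half-line $(q_0,\infty)$ that is definable in $\mathbb R_{\rm an}$ is eventually bounded by a power of its argument. Applying this to $1/\Phi$ proves the lemma. ∎

### C.4 Proof of Theorem 3

Put $\Lambda=2+\alpha_F$. The constant $A$ may change from line to line, but depends only on $S$ and $v^\circ$.

Take $\varepsilon_0$ from Lemma 5 with $\theta=r_0/2$. If some final loss exceeds $\varepsilon_0$, then Eq. 4 holds once $2^{-A}\le\varepsilon_0$. Otherwise, Lemmas 5 and 7(a) give
$$Q_{kk}(\alpha)\le2+A\alpha_F\qquad\text{for all }\alpha\in[0,\alpha_F].\tag{15}$$

*Step 1: the new task injects noise.* The final readout $v^{(T)}$ has an entry of absolute value at most $r_0/2$, so it lies outside $U$. Let $\alpha_e$ be the first time it reaches the boundary of $U$. Define the measure
$$d\nu=\mathbf 1\{t_c=T\}\,\eta^2\,\mathbb E[\Delta_T^2]\,d\alpha.$$
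Since $|g|\le1$, we have $|\dot v^{(T)}|^2\le T\,d\nu/d\alpha$. By Cauchy–Schwarz, $\nu([0,\alpha_e])\ge r_0^2/(T\alpha_F)$.

Consequently, $[0,\alpha_e]$ contains consecutive intervals $I_1$ and $I_2$, of total length at most one, with $\nu(I_1)=\nu(I_2)\ge\Lambda^{-A}$.

*Step 2: the units separate.* Let $n$ be $e_k$ or $e_k\pm e_l$, with $k\ne l$. By Eq. 15, all student fields are uniformly small on a ball $|X|\le\Lambda^{-A}$. On that ball, for $v^{(T)}\in U$,
$$\Big|\sum_jn_jv_j^{(T)}g'(\lambda_j)\Big|\ge\tfrac12r_0\,g'(0).$$
Lemma 7(b) then gives $\mathbb E[(n\cdot f)^2]\ge\Lambda^{-A}d\nu/d\alpha$ on $[0,\alpha_e]$. Whichever task is presented, Eq. 1 implies
$$\frac d{d\alpha}n^\top Qn\ge\tfrac12\mathbb E[(n\cdot f)^2]-2n^\top Qn.$$
Integrating from the start of $I_1$ shows that $n^\top Qn\ge\Lambda^{-A}$ throughout $I_2$. Together with Eq. 15, this keeps the configuration in $\mathcal K_{\Lambda^A}$ during $I_2$.

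*Step 3: stored precision is lost.* The residual field $\xi$ is linear in $X$, and $\Delta_T$ is uniformly bounded for $v^{(T)}\in U$. Eq. 5 and Lemma 8 therefore give
$$\dot R\succeq-R+\Lambda^{-A}\frac{d\nu}{d\alpha}\,I\qquad\text{on }I_2.$$
At the end of $I_2$, we obtain $R\succeq\Lambda^{-A}I$. By Eqs. 6 and 15, $P_{tt}\le\Lambda^A$ for every task $t$ at that moment.

*Step 4: each task must restore its own precision.* From then on, Lemma 1 applies. Since $1/C_{tt}\le P_{tt}$, it gives
$$\dot P_{tt}\le\mathbf 1\{t_c=t\}\,P_{tt}.$$
Thus $P_{tt}(\alpha_F)\le\Lambda^Ae^{\alpha_t}$. Finally, Eq. 9 with $\operatorname{Var}(y_t)=1/3$ yields
$$\varepsilon_t(\alpha_F)\ge\frac{C_{tt}}6\ge\frac1{6P_{tt}}\ge\Lambda^{-A}e^{-\alpha_t}\qquad\text{for every }t.$$
Choosing the least presented task proves Eq. 4. ∎
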